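# Size Distortion of a Nonparametric Kernel Test Under Arbitrary Feedback

Claude

*Autonomous unpublished manuscript*

Kernel specification tests for time series are often calibrated by a bootstrap that holds the regressors fixed, although past errors may influence future regressors. We ask how far such feedback can move the size. We consider a null model that is linear in bounded smooth functions, iid errors with eight moments, a smooth and rapidly decaying kernel, and regressors that on their own are stationary and geometrically mixing, with bounded conditional densities and a decaying marginal density. Each error is independent of the past and of the current regressor, and the feedback is otherwise unrestricted. We show that the size error is at most of order $\sqrt{h^d}+\sqrt{\log(nh^d)/(nh^d)}$, where $n$ is the sample size, $h$ the bandwidth, and $d$ the dimension. When the second term dominates, it is attained in both directions with exactly iid regressors, under mild positivity conditions. For such regressors, the bootstrap accuracy $O(\sqrt{h^d})$ stated by Gao and Gijbels holds uniformly over all feedback if and only if $nh^{2d}/\log n$ stays bounded away from zero.

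KEY WORDS: Berry–Esseen bound; Choice of bandwidth; Predetermined regressors; Regression bootstrap; Size function.

## 1. INTRODUCTION

Suppose that we observe

$$Y_i=m(X_i)+e_i,\qquad i=1,\dots,n,\tag{1}$$

where $\{X_i\}$ is a stationary sequence in $\mathbb R^d$ and the errors are iid with mean zero. We wish to test $\mathcal H_0: m(x)=\theta^\top\psi(x)$ for some $\theta$, where $\psi$ is known. The regressors are only required to be *predetermined*:

$$e_j\ \text{ is independent of }\ (X_1,\dots,X_j,e_1,\dots,e_{j-1}),\qquad 1\le j\le n.\tag{2}$$

Kernel tests of $\mathcal H_0$ for independent data were studied by Härdle and Mammen (1993), Zheng (1996), and Li and Wang (1998). Fan and Linton (2003) gave an Edgeworth expansion of the size, and Privault and Serafin (2022) gave general Berry–Esseen bounds for degenerate statistics of independent variables. For time series, Li (1999) and Kreiss, Neumann, and Yao (2008) obtained first-order results under mixing conditions on regressors and responses jointly.

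Gao and Gijbels (2008) choose the bandwidth by maximizing power subject to a bound on the size error. Their assumptions have a feature that seems not to have been examined. Mixing is imposed on the regressors alone, and the dependence of future regressors on past errors is left free. Nevertheless, their expansion contains no term for this dependence, and the size error of their fixed-regressor bootstrap is stated to be $O(\sqrt{h^d})$ whenever $h\to0$ and $nh^d\to\infty$.

This raises the following question. *If the law of the regressor sequence and the law of the error sequence are both fixed, how much can feedback between them change the rejection probability?*

Under the regularity conditions summarized in the abstract and listed in Assumption A.1, Theorem 1 bounds the size error by a constant multiple of

$$\sqrt{h^d}+\sqrt{\frac{\log(nh^d)}{nh^d}}.\tag{3}$$

The first term is the order of the familiar Edgeworth correction. The second is the effect of feedback. Theorem 2 shows that it is attained, logarithm included, when it exceeds a large multiple of the first and $nh^d$ is large. That theorem takes iid regressors whose density is bounded below on some cube, and a kernel that is positive at the origin. Neither the regressors alone nor the errors alone then show any trace of dependence.

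The statistic is essentially a martingale, but general martingale bounds do not give (3). The bounds of Heyde and Brown (1970) and Haeusler (1988) involve the $L^p$ deviation of the conditional variance raised to the power $p/(2p+1)<1/2$. Mourrat (2013) showed that this power cannot be improved in general. We avoid the loss by using the fact that the final variance becomes known gradually (Lemma A.1).

Several of our ingredients have precedents. Skorokhod embedding was used for martingale rates by Heyde and Brown (1970), and for comparing autoregression with regression by Neumann and Kreiss (1998). Changing the conditional variance according to the side of a threshold on which the martingale lies is the device of Bolthausen (1982) and Mourrat (2013). Here it must be carried out through regressors that remain iid, much as the insider of Kyle (1985) trades while the order flow looks like noise. Mikusheva and Sølvsten (2024) studied a different effect of feedback, the bias of least squares with many regressors.

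Section 2 states the main results, and Section 3 draws consequences for the bandwidth. Section 4 gives examples, and Section 5 concludes. The Appendix contains the assumptions and proofs.

## 2. KERNEL TESTING UNDER FEEDBACK

Let $\hat e_i$ be the least squares residuals and let $K_{ij}=K\{(X_i-X_j)/h\}$. We use

$$\widehat T_n(h)=\frac{\sum_{i<j}\hat e_iK_{ij}\hat e_j}{\hat\mu_2\,\hat s},\qquad \hat\mu_2=\frac1n\sum_i\hat e_i^2,\qquad \hat s^2=\sum_{i<j}K_{ij}^2,\tag{4}$$

with the value 0 if the denominator vanishes.

Let $z_\alpha$ be the upper $\alpha$ point of $N(0,1)$. Let $l_\alpha^*$ be the upper $\alpha$ point of (4) when the regressors are held fixed and the errors are replaced by iid normal variables. Statistic (4) differs from that of Gao and Gijbels (2008) by a factor depending only on the regressors. The test $\widehat T_n(h)>l_\alpha^*$ is therefore their bootstrap test.

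Fix a law for $\{X_i\}$ and a law for $e_1$. Let $\mathcal P_n$ be the set of all joint laws of $(X_i,e_i)_{i\le n}$ that have these marginals and satisfy (2). All probabilities below are computed under $\mathcal H_0$.

**Theorem 1.** Suppose that Assumption A.1 holds, and fix $0<\alpha<1$. There are constants $C,h_0,M_0>0$ such that, whenever $h\le h_0$ and $M=nh^d\ge M_0$, every $P\in\mathcal P_n$ satisfies

$$\sup_x\big|P\{\widehat T_n(h)\le x\}-\Phi(x)\big|+\big|P\{\widehat T_n(h)>l_\alpha^*\}-\alpha\big|\le C\Big(\sqrt{h^d}+\sqrt{\frac{\log M}{M}}\Big).\tag{5}$$

**Theorem 2.** Suppose that Assumptions A.1 and A.2 hold, so that the regressors are iid, and fix $0<\alpha<1$. There are constants $c,c_0,M_0>0$ such that, whenever $M=nh^d\ge M_0$ and $h^d\le c_0(\log M)/M$, there exist $P^+,P^-\in\mathcal P_n$ with

$$P^+\{\widehat T_n(h)>l\}\ge\alpha+c\sqrt{\frac{\log M}{M}},\qquad P^-\{\widehat T_n(h)>l\}\le\alpha-c\sqrt{\frac{\log M}{M}}\tag{6}$$

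for both $l=z_\alpha$ and $l=l_\alpha^*$.

Because (6) is two-sided, no nonrandom shift of either critical value removes the distortion. Theorem 2 also covers normal errors. For these, the bootstrap distribution is the exact conditional null distribution when the two sequences are independent, so the distortion in (6) is due to feedback.

The rate can be understood informally as follows. The conditional variance of the statistic depends on whether new regressors fall in windows where the sum of past errors is large. Counts in a window must fluctuate as in an iid sample, which limits the relative change of variance to order $M^{-1/2}$. Feedback can increase the rejection probability by raising the variance when the running statistic is below the critical value and lowering it otherwise.

Near the end of the sample there are about $\log M$ time scales on which this can be done. An effort $a_b$ at scale $b$ gains about $a_bM^{-1/2}$. Count fluctuations at different scales are nearly orthogonal, which forces $\sum a_b^2=O(1)$. Equal efforts then give $\sqrt{(\log M)/M}$.

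## 3. SIZE-BASED RESTRICTIONS ON THE BANDWIDTH

Define the worst-case size error

$$D_n(h)=\sup_{P\in\mathcal P_n}\big|P\{\widehat T_n(h)>l_\alpha^*\}-\alpha\big|.$$

**Corollary 1.** Suppose that Assumptions A.1 and A.2 hold, $h\to0$, and $nh^d\to\infty$. Then

$$D_n(h)=O(\sqrt{h^d})\quad\text{if and only if}\quad\liminf_{n\to\infty}\frac{nh^{2d}}{\log n}>0.\tag{7}$$

If $nh^{2d}/\log n\to0$, then $D_n(h)\asymp\sqrt{\log(nh^d)/(nh^d)}$.

Gao and Gijbels maximize power over the bandwidths whose size error is within a tolerance $c_{\min}$. Imposing that tolerance over all of $\mathcal P_n$ requires a minimum number of observations per window.

**Corollary 2.** Suppose that Assumptions A.1 and A.2 hold. There are $c,C,M_0>0$ such that, for all sufficiently small $c_{\min}$ and all $n,h$ with $h^d\le c\,c_{\min}^2$ and $nh^d\ge M_0$,

$$nh^d\ge C\,\frac{\log(1/c_{\min})}{c_{\min}^2}\ \Longrightarrow\ D_n(h)\le c_{\min}\ \Longrightarrow\ nh^d\ge c\,\frac{\log(1/c_{\min})}{c_{\min}^2}.$$

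Theorem 2 also shows that $D_n(h)$ does not tend to zero when $nh^d$ is held at a large constant.

## 4. EXAMPLES

*Example 1.* Let $Y_i=\theta^\top\psi(Y_{i-1})+e_i$ be stationary, with normal errors and $X_i=Y_{i-1}$. Suppose that the components of $\psi$ are linearly independent, bounded, and Lipschitz. The chain satisfies Doeblin's condition, its transition density is bounded, and its marginal density has normal tails. With a Gaussian kernel, Theorem 1 gives a size error $O(\sqrt h)$ whenever $h\to0$ and $h\ge\sqrt{(\log n)/n}$.

*Example 2.* Under Assumptions A.1 and A.2, condition (7) classifies three standard bandwidth orders. In the last row, $t_n$ is $n$ times the squared size of the local alternative. The conditions of Gao and Gijbels allow $t_n\to\infty$ with $t_n=o(n^{2/3})$.

| Bandwidth | Order of $h$ | $D_n(h)=O(\sqrt{h^d})$ exactly when |
|---|---|---|
| Estimation-optimal | $n^{-1/(d+4)}$ | $d\le3$ |
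| Minimax testing, smoothness $q$ | $n^{-2/(4q+d)}$ | $q>3d/4$ |
| Gao–Gijbels | $t_n^{-3/(2d)}$ | $t_n=O\{(n/\log n)^{1/3}\}$ |

## 5. CONCLUSION

Under our assumptions, unrestricted feedback leaves the kernel test asymptotically valid when $h\to0$ and $nh^d\to\infty$. For iid regressors and small bandwidths, its worst-case effect has the exact order $\sqrt{\log(nh^d)/(nh^d)}$.

The extremal laws depend on $n$, $h$, and $\alpha$, and they are not required to be jointly stationary. Theorem 2 thus concerns size as a supremum over the null hypothesis. It does not say that any one autoregression attains the rate. When $nh^{2d}/\log n\to\infty$, we give only an upper bound for the bootstrap error.

## APPENDIX: ASSUMPTIONS AND PROOFS

### A.1 Assumptions

Write $|u|$ for the $\ell^1$ norm, and $\partial^\nu$ for the weak mixed derivative with multi-index $\nu\in\{0,1\}^d$.

*Assumption A.1.*

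(a) $Ee_1=0$, $Ee_1^2=\sigma^2>0$, and $Ee_1^8<\infty$.

(b) $\{X_i\}$ is strictly stationary and strongly mixing at a geometric rate. The conditional density of $X_j$ given $X_1,\dots,X_{j-1}$ is bounded by a constant. The marginal density satisfies $\pi(x)\le C(1+|x|)^{-5d}$.

(c) $K$ is continuous, even, and not identically zero, and $|\partial^\nu K(u)|\le Ce^{-|u|}$ for all $\nu\in\{0,1\}^d$.

(d) $\psi$ is continuous, each $\partial^\nu\psi$ is bounded, and $E\psi(X_1)\psi(X_1)^\top$ is positive definite.

*Assumption A.2.* The $X_i$ are iid, $\pi$ is bounded away from zero on some cube, and $K(0)>0$.

Part (c) admits the Gaussian kernel and products of Epanechnikov or biweight kernels. Part (d) admits polynomial models with bounded regressors, after a smooth cutoff outside the support.

### A.2 Technical Lemmas

Take $\sigma=1$ and put

$$N=h^{-d},\quad M=nh^d,\quad\gamma=N^{-1/2},\quad\eta=M^{-1/2},\quad\epsilon=\gamma+\eta,$$

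$$s^2=\binom n2\iint K^2\{(x-y)/h\}\,\pi(x)\pi(y)\,dx\,dy\asymp NM^2.$$

We may assume that $\epsilon$ is small. Note that $n^{-1/2}=\gamma\eta\le\epsilon^2$. Constants $c,C$ never depend on $n$, $h$, or $P\in\mathcal P_n$. We write $\|\cdot\|_p$ for the $L^p(P)$ norm and $\pi(f)=\int f\pi$.

Let $B$ be the largest integer with $2^{B/2}\epsilon\le c_1$, where $c_1\le1/4$ is fixed in Lemma A.1. Put $n_b=n-\lfloor n2^{-b}\rfloor$ for $0\le b\le B$, and $n_{B+1}=n$. The blocks $I_b=(n_{b-1},n_b]$ satisfy $N\le|I_b|\asymp n2^{-b}$. Define

$$v_b=\binom n2^{-1}\sum_{j\in I_b}(j-1),\qquad t_b=\sum_{c>b}v_c.$$

Then $t_0=1$, $v_b\asymp2^{-b}$, and $t_b\asymp2^{-b}$ for $b\le B$.

Call a sequence $R_1,\dots,R_{B+1}$ *negligible* if $\|\min(1,|R_b|)\|_{4/3}\le C\epsilon$ for all $b$. This property is preserved by addition and by changes on events of probability $O(\epsilon^{4/3})$.

**Lemma A.1.** Let $W$ be a Brownian motion in a filtration $(\mathcal W_t)$, and let $0=S_0\le\dots\le S_{B+1}$ be finite stopping times. Let $\chi_b$ be $\mathcal W_{S_b}$-measurable, with $\chi_0=0$. Put

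$$T_b=W(S_b)-\chi_b,\qquad\delta_b=S_b-S_{b-1}-v_b,\qquad\dot\chi_b=\chi_b-\chi_{b-1}.$$

Suppose that $2^{b/2}\dot\chi_b$ is negligible and that

$$2^b\delta_b=\eta2^{b/2}a_b+R_b,\tag{A.1}$$

where $R_b$ is negligible, $a_b$ is $\mathcal W_{S_b}$-measurable, and $\sum a_b^2\le C$ almost surely. If $c_1$ is small enough, the following hold.

(a) $\sup_y|P(T_{B+1}\le y)-\Phi(y)|\le C(\epsilon+\eta\sqrt B)$, and $\sup_yP(|T_{B+1}-y|\le\epsilon)\le C\epsilon$.

(b) Fix $x$ and a sign $\pm$, and let $1\le J\le B/2$. Suppose that $a_b=\pm J^{-1/2}\beta_b\,\mathrm{sgn}(x-T_{b-1})$ for $2\le b\le J+1$ and $a_b=0$ otherwise, where $\beta_b$ is $\mathcal W_{S_{b-1}}$-measurable and $c\le\beta_b\le C$. Then

$$\pm\{P(T_{B+1}>x)-1+\Phi(x)\}\ge c\eta\sqrt J-C\epsilon.$$

*Proof. Step 1: Truncation.* Put $\varrho_b=2^b|\delta_b|+2^{b/2}|\dot\chi_b|$. Fix $c_2\le1$ such that $c_22^{-b}\le v_b/4$ for all $b$, and $c_22^{-b}\le t_b/4$ for $b\le B$. Take $c_1$ so small that $\eta2^{b/2}|a_b|\le c_2/2$. By Markov's inequality, the event $E_b=\{\varrho_1,\dots,\varrho_b\le c_2\}$ has $P(E_b^c)\le Cb\epsilon^{4/3}$.

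Successively replace $S_b$ by the point nearest to it in the interval with center $S_{b-1}+v_b$ and radius $c_22^{-b}$, using the new $S_{b-1}$. The results are stopping times. They agree with the old ones up to index $b$ on $E_b$, and $E_b$ is known at the new time $S_b$. Off $E_b$, set $\chi_b=\chi_{b-1}$.

For (a), set $a_b=0$ off $E_b$. For (b), set $\beta_b$ equal to its lower bound off $E_{b-1}$, and define $a_b$ from the new $T_{b-1}$. Redefine $R_b$ by (A.1).

These changes alter $T_{B+1}$ with probability $O(\epsilon)$. We may therefore assume that

$$\varrho_b\le c_2,\qquad r_b:=|R_b|+2^{b/2}|\dot\chi_b|\le C,\qquad\|r_b\|_{4/3}\le Cb\epsilon.$$

*Step 2: Densities.* Let $p_t$ and $\Phi_t$ be the density and distribution function of $N(0,t)$. If $u(t,y)$ is $p_t(y)$, $\Phi_t(y)$, or $\partial_t\Phi_t(y)$, optional stopping gives, for $1\le b\le B$,

$$E\{u(t_b-\delta_b,\;y-T_b-\dot\chi_b)\mid\mathcal W_{S_{b-1}}\}=u(t_{b-1},\,y-T_{b-1}).\tag{A.2}$$

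Put $q_b=p_{4t_b/3}(y-T_b)$. On the segment joining $(t_b,y-T_b)$ to the argument on the left of (A.2), the variance lies in $[3t_b/4,5t_b/4]$. Hence, on that segment,

$$|\partial_t^i\partial_y^k\Phi_t|\le C2^{b(2i+k-1)/2}q_b,\qquad1\le2i+k\le4.\tag{A.3}$$

Define $f_b(y)=Ep_{t_b}(y-T_b)$ and $F_b(y)=E\Phi_{t_b}(y-T_b)$, so that $f_0=\phi$ and $F_0=\Phi$. By convolution, $Ep_t(y-T_b)\le\sup f_b$ for $t\ge t_b$. Hölder's inequality then gives

$$E(r_bq_b)\le Cb\epsilon\,2^{3b/8}(\sup f_b)^{1/4}.\tag{A.4}$$

For $\mathcal W_{S_{b-1}}$-measurable $H$ with $|H|\le C$, it follows from (A.2)–(A.4) that

$$\big|E[H\{p_{t_b}(y-T_b)-p_{t_{b-1}}(y-T_{b-1})\}]\big|\le CE(\varrho_bq_b)\le C\epsilon2^{b/2}(1+\sup f_b).\tag{A.5}$$

Take $H=1$. Since $\sum_{b\le B}\epsilon2^{b/2}\le4c_1$, a small $c_1$ yields

$$\sup f_b\le C,\qquad\sup|f_b-\phi|\le C\epsilon2^{b/2},\qquad b\le B.\tag{A.6}$$

*Step 3: The last block.* The variable $T_B+W(S_B+t_B)-W(S_B)$ has distribution function $F_B$. Both it and $T_{B+1}$ lie within

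$$\Omega=2^{-B/2}+\sup_{t\le2t_B}|W(S_B+t)-W(S_B)|$$

of $T_B$, and $\Omega$ is independent of $T_B$. The bound on $f_B$ implies $P(|T_B-y|\le t)\le C(t+\sqrt{t_B})$. Therefore

$$|P(T_{B+1}\le y)-F_B(y)|\le P(|T_B-y|\le\Omega)\le C\epsilon.\tag{A.7}$$

Together with (A.6), this proves the second claim of (a).

*Step 4: Part (a).* Let $H_b=C-\sum_{c\le b}a_c^2\ge0$. Apply (A.5) with $H=H_{b-1}=H_b+a_b^2$ and sum over $b$. The sum telescopes and gives

$$\sum_{b\le B}E\{a_b^2\,p_{t_b}(y-T_b)\}\le C.$$

Since $p_{4t/3}^2\le Cp_tp_{2t}$, the Cauchy–Schwarz inequality gives $\sum_{b\le B}E(|a_b|q_b)\le C\sqrt B$. By (A.2)–(A.4),

$$|F_b(y)-F_{b-1}(y)|\le C2^{-b/2}E(\varrho_bq_b)\le C\eta E(|a_b|q_b)+Cb2^{-b/8}\epsilon.$$

Summing and using (A.7) proves (a).

*Step 5: Part (b).* Take $y=x$. By Taylor's formula and (A.3),

$$\begin{aligned}&\Phi_{t_b}(x-T_b)-\Phi_{t_b-\delta_b}(x-T_b-\dot\chi_b)\\&\qquad=\eta2^{-b/2}a_b\,(\partial_t\Phi)_{t_b-\delta_b}(x-T_b-\dot\chi_b)+O\{2^{-b/2}q_b(r_b+\eta^22^b)\}.\end{aligned}$$

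The expected remainders sum to $O(\epsilon)$. Now $a_b$ is known at time $S_{b-1}$, and $\partial_t\Phi_t(y)=-yp_t(y)/(2t)$. Thus (A.2) gives

$$\pm\{\Phi(x)-F_B(x)\}\ge c\eta J^{-1/2}\sum_{b=1}^JE\Big\{\frac{|x-T_b|}{\sqrt{t_b}}\,p_{t_b}(x-T_b)\Big\}-C\epsilon.\tag{A.8}$$

For every $\lambda>0$ there is a constant $A$ such that

$$p_{2t}(y)-2^{-1/2}p_t(y)\le A|y|t^{-1/2}p_t(y)+\lambda p_{3t}(y).$$

Indeed, we may take $t=1$ by scaling, and the left side is then $O(y^2)$ at zero and $o(p_3)$ at infinity.

Put $y=x-T_b$ and $t=t_b$, and take expectations. By (A.6), the left side has mean at least $\phi(x)/4$ when $b_0\le b\le B/2$, where $b_0$ is a constant. The last term has mean at most $C\lambda$. For small $\lambda$, the expectations in (A.8) with $b\ge b_0$ are therefore bounded below by a positive constant. Part (b) follows from (A.7). ∎

The next lemma concerns the regressors alone. For an interval $I$ of indices, define

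$$\kappa_j(x)=e^{-|X_j-x|/h},\qquad G_j(x)=\kappa_j(x)1\{X_j\ge x\},$$

$$\Lambda_I=\sum_{j\in I}\kappa_j,\qquad Z_I=\sum_{j\in I}(G_j-EG_j),$$

where the inequality is coordinatewise. Write $\Lambda=\Lambda_{[1,n]}$.

**Lemma A.2.** Let $I,I'$ be intervals of length at least $N$.

(a) $\|\Lambda_I(x)\|_4\le C|I|h^d(1+|x|)^{-5d/4}$.

(b) $\|Z_I(x)\|_4\le C(|I|h^d)^{1/2}$.

(c) Let $H$ be continuous and even, with integrable Fourier transform and $|H(u)|\le Ce^{-|u|/2}$. Write its Hoeffding decomposition under $\pi$ as

$$H\{(x-y)/h\}=H_0+H_1(x)+H_1(y)+H_2(x,y).$$

Then $|H_0|,|H_1|\le Ch^d$, and $\|\sum w_iH_1(X_i)\|_2\le Ch^d(\sum w_i^2)^{1/2}$ for constants $w_i$. The sum of $H_2(X_i,X_j)$ over any nonrandom set of pairs in $I\times I'$ with $i\ne j$ has $L^2$ norm at most $C(|I||I'|h^d)^{1/2}$.

*Proof.* For (a), expand the fourth power and integrate out the distinct indices from last to first. Each contributes $Ch^d$, and the first also contributes $(1+|x|)^{-5d}$.

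In (c), the claims on $H_0$ and $H_1$ follow from the bounded density and the covariance inequality for bounded mixing variables. Consider $E\{H_2(X_i,X_j)H_2(X_k,X_l)\}$. It is $O(h^d)$ if $\{i,j\}=\{k,l\}$. Otherwise, integrating from the last index shows that it is $O(h^{2d})$.

Sort the indices as $i_1\le\dots\le i_4$ and let $g=\max(i_2-i_1,i_4-i_3)$. By Fourier inversion, $H_2(x,y)$ is an integral, against a measure of bounded total variation, of products of bounded centered functions of $x$ and of $y$. Applying the covariance inequality at the gap $g$ bounds the expectation by $Ce^{-cg}$.

There are at most $C|I||I'|(g+1)$ quadruples with a given $g$. The claim follows from

$$\sum_g(g+1)\min(h^{2d},e^{-cg})\le Ch^{2d}\log^2N\le Ch^d.$$

For (b), terms of the fourth moment with at most two distinct indices contribute $O(|I|^2h^{2d})$. Each other term is at most $C\min(h^{3d},e^{-cg})$, and the same count applies. ∎

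We apply (c) to $K^2$, to $2^{-d}e^{-|u|}$, and to $\prod_a(1+|u_a|)e^{-|u_a|}$. In each case all $\partial^\nu H$ are square integrable, so the Fourier transform is integrable. The second choice gives $\int Z_IZ_{I'}=h^d\sum_{I\times I'}H_2(X_i,X_j)$. Put $\bar Z_I=Z_I/(|I|h^d)^{1/2}$. For equal or disjoint intervals it follows that

$$\Big|\int\bar Z_I\bar Z_{I'}\Big|\le C1\{I=I'\}+\xi_{I,I'},\qquad\|\xi_{I,I'}\|_2\le C\gamma.\tag{A.9}$$

We now bring in the errors. Put $K_j(x)=K\{(X_j-x)/h\}$ and

$$V_j=\sum_{i\le j}e_iK_i,\qquad U_j=V_j^2-\sum_{i\le j}K_i^2,$$

$$\Delta_j=U_j-U_{j-1}=2V_{j-1}K_je_j+K_j^2(e_j^2-1).$$

By (2) and successive conditioning, every $P\in\mathcal P_n$ can be realized with $X_j$ a function of $e_1,\dots,e_{j-1}$ and of auxiliary variables $\Upsilon$ that are independent of the errors.

Let $W$ be a Brownian motion independent of $\Upsilon$, and put $\tau_0=0$ and $u_j=V_{j-1}(X_j)/s$. Apply a fixed Skorokhod stopping rule for the law of $e_1$ to the Brownian motion

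$$t\mapsto\{W(\tau_{j-1}+u_j^2t)-W(\tau_{j-1})\}/u_j,$$

or to an independent Brownian motion if $u_j=0$. Call the stopped value $e_j$ and the time $\rho_j$, and set $\tau_j=\tau_{j-1}+u_j^2\rho_j$.

The pairs $(e_j,\rho_j)$ are iid, with $E\rho_j=1$ and $E\rho_j^2\le C$ (Hall and Heyde 1980, app. I). Moreover, $W(\tau_j)=\sum_{i\le j}u_ie_i$. Let $(\mathcal W_t)$ be the filtration of $W$ enlarged by all auxiliary variables, and put $S_b=\tau_{n_b}$. Discrete martingales below refer to $\mathcal F_j=\sigma(\Upsilon,e_i,\rho_i:i\le j)\subset\mathcal W_{\tau_j}$.

Let $L=\prod_{a=1}^d(1+h\partial_a)$. Integration by parts gives

$$f(X_j)=N\int G_j\,Lf,\qquad\sum_{j\in I}\{f(X_j)-\pi(f)\}=N\int Z_I\,Lf.\tag{A.10}$$

Denote the last sum by $\mathcal Z_b(f)$ when $I=I_b$. Put $V^*=1+\max_{j,\nu}|h^{|\nu|}\partial^\nu V_j|$.

**Lemma A.3.**

(a) Uniformly in $x$ and $j$, $\|V^*(x)\|_8\le C\sqrt M$ and $\|U_j(x)\|_4\le CM$.

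(b) Let $g_j(x)$ be $\mathcal F_{j-1}$-measurable, with $\sup_x\|\max_{j\in I}|g_j(x)|\|_4\le\bar g$, and let $|I|\ge N$. Then

$$\Big\|\sum_{j\in I}\int g_jL\Delta_j\Big\|_2\le C\bar gM\gamma(|I|/n)^{1/2}.$$

The same holds with $\Delta_j$ in place of $L\Delta_j$.

(c) $P\{\int(LU_n)^2>CM^2\}\le C\epsilon^2$.

*Proof.* The Burkholder–Rosenthal inequality gives $EV^{*8}\le CE(1+\Lambda^4)$. Part (a) follows from Lemma A.2(a).

Suppose that $\xi_j(x)$ are martingale differences with $E(\xi_j^2\mid\mathcal F_{j-1})\le\kappa_j^2\Psi^2$ for some random function $\Psi$. Since $\int\kappa_j=2^dh^d$, orthogonality and the Cauchy–Schwarz inequality give

$$E\Big(\sum_{j\in I}\int\xi_j\Big)^2\le Ch^d\int E(\Lambda_I\Psi^2).\tag{A.11}$$

For (b), take $\Psi=CV^*\max|g_j|$. Then $E(\Lambda_I\Psi^2)\le C\|\Lambda_I\|_4\|V^*\|_8^2\,\bar g^2$, and Lemma A.2(a) applies.

For (c), note that $|LU_n|\le C\Lambda+C\sum_\nu(h^{|\nu|}\partial^\nu V_n)^2$. Lemma A.2(c), with the third choice of $H$, gives $\int\Lambda^2\le CM^2$ except with probability $O(1/n)$. We treat $\int V_n^4$; the derivatives are handled identically.

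With $\Gamma_j=\sum_{i\le j}K_i^2$, we have

$$V_j^4-V_{j-1}^4\le4V_{j-1}^3K_je_j+8V_{j-1}^2K_j^2e_j^2+3K_j^4e_j^4,$$

$$\sum_jK_j^2V_{j-1}^2\le\Gamma_nV_n^2-2\sum_j\Gamma_jV_{j-1}K_je_j.$$

The second inequality comes from summation by parts. Using $8\Gamma_nV_n^2\le V_n^4/2+32\Gamma_n^2$, we obtain

$$V_n^4\le64\Gamma_n^2+6\sum_jK_j^4e_j^4+2\sum_j\xi_j,$$

where $\xi_j=4V_{j-1}^3K_je_j+8V_{j-1}^2K_j^2(e_j^2-1)-16\Gamma_jV_{j-1}K_je_j$.

The first term is at most $C\Lambda^2$. The integral of the second has mean $O(M)$. By (A.11) with $\Psi=C(V^{*3}+\Lambda V^*)$, the integral of the third has $L^2$ norm $O(M^2\gamma)$. Markov's inequality finishes the proof. ∎

Let $T_b=s^{-1}\sum_{i<j\le n_b}\hat e_i^{(b)}K_{ij}\hat e_j^{(b)}$, where the residuals are fitted to the first $n_b$ observations. Put $\chi_b=W(S_b)-T_b$, and define $\delta_b$ and $\dot\chi_b$ as in Lemma A.1.

**Lemma A.4.**

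(a) $2^b\{\delta_b-s^{-2}\mathcal Z_b(U_{n_b})\}$ is negligible.

(b) $2^{b/2}\dot\chi_b$ is negligible.

(c) Except with probability $O(\epsilon)$, $|s/(\hat s\hat\mu_2)-1|\le C\epsilon$ and $|l_\alpha^*-z_\alpha|\le C\epsilon$.

*Proof.* (a) We have the identity

$$\begin{aligned}s^2\delta_b-\mathcal Z_b(U_{n_b})={}&\sum_{j\in I_b}V_{j-1}^2(X_j)(\rho_j-1)+\Big(\sum_{j\in I_b}\sum_{i<j}K_{ij}^2-s^2v_b\Big)\\&+|I_b|\,\pi(U_{n_b})-\sum_{i\in I_b}\ \sum_{j\in I_b,\,j\le i}\Delta_i(X_j).\end{aligned}$$

By (A.10) and Jensen's inequality,

$$\sum_{j\in I_b}EV_{j-1}^4(X_j)\le CN\int E(\Lambda_{I_b}V^{*4})\le C|I_b|M^2.$$

So the first term has $L^2$ norm $O(M|I_b|^{1/2})$. Lemma A.2(c) gives the same bound for the second. This bound is $O(s^22^{-b}\gamma)$ because $2^b\le M$.

Lemma A.3(b) bounds the last two terms by $O(s^22^{-b}\gamma)$ as well. For the third term take $g_i=\pi$. For the fourth use (A.10) and take $g_i=N\sum_{j\in I_b,j\le i}G_j\le N\Lambda_{I_b}$.

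(b) Partition $\mathbb R^d$ into cubes of side $h$. The probability that some cube contains more than $k$ regressors is at most $n\binom nk(Ch^d)^k$. This is at most $1/n$ when $k$ is a large multiple of $M+\log n$. Outside this event,

$$\max_i\sum_j|K_{ij}|\le C(M+\log n)\le Cs\epsilon.\tag{A.12}$$

Write $\psi_j=\psi(X_j)$ and $\Sigma_b=n_b^{-1}\sum_{j\le n_b}\psi_j\psi_j^\top$. Outside an event of probability $O(B/n)=O(\epsilon^2)$, (A.12) holds and all $\Sigma_b^{-1}$ are bounded. We restrict the following estimates to the complement of that event.

Let $\vartheta_b=\Sigma_b^{-1}n_b^{-1}\sum_{j\le n_b}\psi_je_j$, with $\vartheta_0=0$. Then

$$s\chi_b=\vartheta_b^\top\mathbf A_b-\tfrac12\vartheta_b^\top\mathbf C_b\vartheta_b,\qquad\mathbf A_b=\sum_{i\ne j\le n_b}\psi_iK_{ij}e_j,\qquad\mathbf C_b=\sum_{i\ne j\le n_b}\psi_iK_{ij}\psi_j^\top.$$

Boundedness of $\psi$, Burkholder's inequality, and (A.12) give

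$$\|\vartheta_b-\vartheta_{b-1}\|_4\le C2^{-b/2}n^{-1/2},\qquad|\mathbf C_b-\mathbf C_{b-1}|\le C2^{-b}ns\epsilon.$$

For $V_{I'}=\sum_{j\in I'}e_jK_j$, identity (A.10) gives

$$\sum_{i\in I}\psi_iV_{I'}(X_i)=|I|\,\pi(\psi V_{I'})+N\int Z_I\,L(\psi V_{I'}).$$

The first term has $L^2$ norm $O(|I|h^d|I'|^{1/2})$. In the second, the $L^2(dx)$ norms of the two factors have $L^4(P)$ norms $O\{(|I|h^d)^{1/2}\}$ and $O\{(|I'|h^d)^{1/2}\}$. This follows from (A.9) and from Burkholder's inequality in Hilbert space. So the second term has $L^2$ norm $O\{(|I||I'|)^{1/2}\}$.

Apply this with $(I,I')=([1,n_b],I_b)$ and $(I_b,[1,n_{b-1}])$, and subtract the diagonal $K(0)\sum_{I_b}\psi_je_j$. We obtain

$$\|\mathbf A_b-\mathbf A_{b-1}\|_2\le C2^{-b/2}\sqrt n\,s\epsilon.$$

Summing these increments also bounds $\vartheta_b$, $\mathbf A_b$, and $\mathbf C_b$. Hölder's inequality now gives (b).

(c) Lemma A.2(c) gives $\|\hat s^2/s^2-1\|_2\le Cn^{-1/2}$. Also, $\hat\mu_2=n^{-1}\sum e_j^2-\vartheta_{B+1}^\top\Sigma_{B+1}\vartheta_{B+1}$. The first claim follows from Markov's inequality and $n^{-1/2}\le\epsilon^2$.

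Let $\mathbf K$ be the matrix $(K_{ij})$ with its diagonal set to zero, let $\Pi$ be the residual projection, and let $\xi\sim N(0,\mathbf I_n)$. The bootstrap statistic is

$$\frac{\xi^\top\Pi\mathbf K\Pi\xi/(2\hat s)}{\xi^\top\Pi\xi/n}.$$

By (A.12), the operator norm of $\mathbf K$ is $O(s\epsilon)$. Since $\mathbf I_n-\Pi$ has bounded rank, the numerator has conditional mean $O(\epsilon)$ and variance $1+O(\epsilon^2)$. It is a combination of independent $\chi_1^2$ variables with coefficients $O(\epsilon)$. By the Berry–Esseen theorem, its distribution function is within $C\epsilon$ of $\Phi$.

The denominator is within $\epsilon$ of 1 except with probability $O(\epsilon^2)$. Hence $l_\alpha^*=z_\alpha+O(\epsilon)$. ∎

The constants in Lemmas A.2–A.4 are uniform in $c_1\le1/4$, so $c_1$ can be fixed as Lemma A.1 requires.

### A.3 Proof of Theorem 1

Put $a_b'=2^{b/2}\mathcal Z_b(U_{n_b})/(\eta s^2)$. By (A.10),

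$$|a_b'|\le\frac CM\Big|\int\bar Z_{I_b}LU_n\Big|+\frac CM\Big|\int\bar Z_{I_b}L(U_n-U_{n_b})\Big|.\tag{A.13}$$

By Lemma A.3(b), the second term has $L^2$ norm $O(2^{-b/2}\gamma)$.

By (A.9), the Gram matrix of $\bar Z_{I_1},\dots,\bar Z_{I_{B+1}}$ in $L^2(dx)$ has operator norm at most $C$, except with probability $O(B^2\gamma^2)$. When this bound holds, the squares of the first terms in (A.13) sum to at most $CM^{-2}\int(LU_n)^2$. Lemma A.3(c) therefore gives

$$P\Big(\sum_ba_b'^2>C\Big)\le CB^2\epsilon^2\le C\epsilon^{4/3}.$$

Set $a_b=a_b'1\{\sum_{c\le b}a_c'^2\le C\}$. By Lemma A.4(a) and (b), the hypotheses of Lemma A.1 hold. As $B\le C\log M$,

$$\sup_y|P(T_{B+1}\le y)-\Phi(y)|\le C(\gamma+\eta\sqrt{\log M}).$$

Finally, $\widehat T_n(h)=T_{B+1}\,s/(\hat s\hat\mu_2)$. Lemma A.4(c) and the boundedness of $y\phi(y)$ give (5). ∎

### A.4 Proof of Theorem 2

Take $c_0\le1$ and $M_0$ large, so that $N\ge M/\log M\ge M^{1/2}$. Let $J$ be the largest odd integer with $2^J\le M^{1/8}$. Then $J\asymp\log M$ and $J\le B/2$.

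Inside the cube of Assumption A.2, choose $N'\asymp N$ pairs of cubes $(Q_k,Q_k')$, all disjoint, such that $Q_k$ and $Q_k'$ have the same $\pi$-probability, of order $h^d$. Make the side of $Q_k$ a small multiple of $h$, and its distance from $Q_k'$ a large multiple of $h$. Then, for $X_i\in Q_k$,

$$K_i\ge K(0)/2\ \text{ on }Q_k,\qquad|K_i|\le K(0)/4\ \text{ on }Q_k'.\tag{A.14}$$

Let $\mathcal D_k(f)$ be the $\pi$-mean of $f$ on $Q_k$ minus its $\pi$-mean on $Q_k'$. By Lemma A.3(a), $\|\mathcal D_k(U_j)\|_4\le CM$.

*A.4.1 Construction.* In block $I_1$, draw the regressors independently of the errors. Let $\Xi_k$ be the sum of the errors in this block whose regressors lie in $Q_k$. Let $\varsigma_k$ be the sign of $\Xi_k^2$ minus its conditional median given the regressors. Randomize ties so that the $\varsigma_k$ are conditionally independent fair signs.

Independently for each $k$, draw $(\omega_{k2},\dots,\omega_{k,J+1})$ uniformly among the sign vectors with majority $\varsigma_k$. The array $\omega$ is then uniform and independent of $X_1,\dots,X_{n_1}$. Given the first block and the $\varsigma_k$, the mean of $\omega_{kb}$ is $\mu\varsigma_k$, where

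$$\mu=J^{-1}E\Big|\sum_b\omega_{kb}\Big|\asymp J^{-1/2}.$$

For $2\le b\le J+1$, put $\zeta_b=\pm\,\mathrm{sgn}(z_\alpha-T_{b-1})$, where $\mathrm{sgn}\,0=1$ and the sign is that of $P^\pm$. Let $y_b=(\zeta_b\omega_{kb})_k$. We would like $y_{kb}$ to decide which cube of pair $k$ receives more points in block $b$. However, $\zeta_b$ depends on $\omega$, so $y_b$ need not be uniform and must first be corrected.

Let $\mathcal O_{b-1}$ consist of $X_1,\dots,X_{n_1}$, the vectors $y_2,\dots,y_{b-1}$, and the fresh auxiliary variables used for blocks $2,\dots,b-1$. In our construction, $\mathcal O_{b-1}$ determines all regressors up to time $n_{b-1}$.

Suppose that $(\zeta_2,\dots,\zeta_b)$ were replaced by a fixed sign vector. Then $(\mathcal O_{b-1},y_b)$ would have a law that does not depend on that vector, with $y_b$ uniform and independent of $\mathcal O_{b-1}$. By a union bound over sign vectors, the actual law is at most $2^{b-1}$ times this one. By the chain rule, the conditional law of $y_b$ given $\mathcal O_{b-1}$ has mean Kullback–Leibler divergence at most $J\log2$ from the uniform law.

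Marton's (1986) inequality states that a law on $\{-1,1\}^{N'}$ with divergence $\mathcal K$ from the uniform law can be coupled to it with at most $(N'\mathcal K/2)^{1/2}$ differing coordinates on average. Apply this conditionally on $\mathcal O_{b-1}$, using fresh randomness. We obtain a uniform vector $w_b$, independent of $\mathcal O_{b-1}$, such that

$$E\,\#\{k:w_{kb}\ne y_{kb}\}\le C(NJ)^{1/2}.\tag{A.15}$$

Generate the regressors of block $b$ in three steps, again with fresh randomness.

1. Draw $|I_b|$ iid labels from the sets $Q_k$, $Q_k'$, and the complement of their union, with the probabilities given by $\pi$.
2. For each $k$, take the sign of the count of $Q_k$ minus the count of $Q_k'$, breaking a tie by a fair coin. If it differs from $w_{kb}$, interchange the labels $Q_k$ and $Q_k'$.
3. Draw each regressor independently from $\pi$ conditioned on its label.

The law of the labels is invariant under each interchange. Hence the signs in step 2 are uniform given the configuration up to interchanges. Since $w_b$ is also uniform, the block is an iid sample from $\pi$, independent of $\mathcal O_{b-1}$.

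For $b>J+1$, draw the regressors iid and independently of the past. The full regressor sequence is then exactly iid. Each block of regressors is determined before its errors are drawn, so (2) holds and $P^\pm\in\mathcal P_n$.

*A.4.2 The Effect on the Variance.* Put

$$\Theta_b=NM(M2^{-b})^{1/2}\asymp s^2\eta2^{-b/2}.$$

Write $\approx$ for equality up to a term with $L^{4/3}$ norm $O(s^22^{-b}\epsilon)$. Errors of order $\Theta_b\gamma$ qualify for every $b$. By the choice of $J$, errors of order $\Theta_b\{(J/N)^{1/4}+\eta\}$ qualify for $b\le J+1$.

Write $U=U_{n_{b-1}}$. Since $Z_{I_b}$ is known at time $n_{b-1}$, Lemmas A.2(b) and A.3(b) give $\mathcal Z_b(U_{n_b})\approx\mathcal Z_b(U)$. If $b=1$ or $b>J+1$, independence gives

$$\|\mathcal Z_b(U)\|_2\le CM|I_b|^{1/2}\le C\Theta_b\gamma,$$

so $\mathcal Z_b(U_{n_b})\approx0$.

Now let $2\le b\le J+1$. Let $\lambda_{kb}$ be half the expected absolute difference between the two counts of pair $k$ in block $b$. The second and fourth moments of that difference show that $\lambda_{kb}\asymp(M2^{-b})^{1/2}$.

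Given $U$ and $w_b$, the mean of $\mathcal Z_b(U)$ is $\sum_kw_{kb}\lambda_{kb}\mathcal D_k(U)$, and its variance is at most $C|I_b|\pi(U^2)$. To see the variance bound, note that step 3 contributes at most $2|I_b|\pi(U^2)$ on average. Changing one label in step 1 changes the mean given the labels by at most the sum of the absolute means of $U$ on the old set, the new set, and their partners. The Efron–Stein (1981) inequality then applies. Thus

$$\mathcal Z_b(U)\approx\sum_kw_{kb}\lambda_{kb}\mathcal D_k(U).$$

By (A.15) and the Cauchy–Schwarz and Hölder inequalities, replacing $w_b$ by $y_b$ causes an error with $L^{4/3}$ norm at most

$$C(M2^{-b})^{1/2}(NJ)^{1/4}N^{1/2}M=C\Theta_b(J/N)^{1/4}.$$

Write $\sum_k\omega_{kb}\lambda_{kb}\mathcal D_k(f)=\int g_bf$. The function $g_b$ is known at time $n_1$, and $|g_b|\le C\Theta_b/M$. By Lemma A.3(b), we may replace $U$ by $U_{n_1}$. We have shown that

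$$\mathcal Z_b(U_{n_b})\approx\zeta_b\int g_bU_{n_1}.\tag{A.16}$$

Let $E_X$ denote expectation given $X_1,\dots,X_{n_1}$. Apply the Efron–Stein inequality conditionally to the integral in (A.16). Treat the errors in each $Q_k$, together with the randomization defining $(\omega_{kb})_b$, as one coordinate. Treat each remaining error as a coordinate of its own.

Resampling the coordinate of $Q_k$ changes $V_{n_1}(x)$ by at most $C\sqrt M\,e^{-\mathrm{dist}(x,Q_k)/h}$ in $L^4$. Allowing also for the change of $\omega_{kb}$, the integral changes by $O(\Theta_b/N)$ in $L^2$. Resampling one remaining error changes it by $O\{\Theta_b/(N\sqrt M)\}$. The squares of these bounds sum to $O(\Theta_b^2\gamma^2)$. Hence

$$\int g_bU_{n_1}\approx\mu\sum_k\lambda_{kb}\,E_X\{\varsigma_k\mathcal D_k(U_{n_1})\}.\tag{A.17}$$

Fix $k$, and suppose that $Q_k$ contains $r\ge2$ regressors of the first block. Let $\bar K$ be the average of the corresponding functions $K_i$, and let $\hat v$ be the unbiased sample variance of the corresponding errors. All other errors are conditionally independent of these and of $\varsigma_k$, and $E_X\varsigma_k=0$. Exchangeability therefore gives

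$$E_X(\varsigma_kU_{n_1})=\bar K^2E_X(\varsigma_k\Xi_k^2)+E_X\{\varsigma_k(\hat v-1)\}\sum_{i\le n_1:\,X_i\in Q_k}(K_i-\bar K)^2.$$

The last term is $O(\sqrt r)$. The factor $E_X(\varsigma_k\Xi_k^2)$ is the mean absolute deviation of $\Xi_k^2$ from its median. By the central limit theorem, it is at least $cr$ for large $r$.

By (A.14), $E_X\{\varsigma_k\mathcal D_k(U_{n_1})\}$ thus lies in $[cr,Cr]$ for large $r$. Its absolute value is at most $Cr$ for every $r$. The count $r$ is binomial with mean of order $M$. Projecting each of these conditional expectations onto a suitable fixed interval $[cM,CM]$ therefore changes it by $O(\sqrt M)$ in $L^2$, and changes (A.17) by $O(\Theta_b\eta)$.

We conclude that, for $2\le b\le J+1$,

$$\mathcal Z_b(U_{n_b})\approx s^2\eta2^{-b/2}J^{-1/2}\beta_b\zeta_b,$$

where $c\le\beta_b\le C$ and $\beta_b$ depends only on $X_1,\dots,X_{n_1}$.

*A.4.3 Completion.* By Lemma A.4(a) and (b), Lemma A.1(b) applies with $x=z_\alpha$. It gives

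$$\pm\{P^\pm(T_{B+1}>z_\alpha)-\alpha\}\ge c\eta\sqrt{\log M}-C\epsilon.$$

By Lemma A.4(c) and the second claim of Lemma A.1(a), we may replace $\{T_{B+1}>z_\alpha\}$ by $\{\widehat T_n(h)>l\}$ at a cost $O(\epsilon)$, for either value of $l$. Finally,

$$\epsilon\le\{\sqrt{c_0}+(\log M)^{-1/2}\}\,\eta\sqrt{\log M}.$$

Taking $c_0$ small and $M_0$ large proves (6). ∎

### A.5 Proofs of the Corollaries

The ratio of $h^d$ to $(\log M)/M$ is $nh^{2d}/\log M$. If $nh^{2d}\ge c\log n$, this ratio is bounded below, and Theorem 1 gives $D_n(h)=O(\sqrt{h^d})$.

If $nh^{2d}/\log n\to0$ along a subsequence, the ratio tends to zero along it. Indeed, either $M\ge n^{1/3}$, so that $\log M\asymp\log n$, or $nh^{2d}=M^2/n\le n^{-1/3}$. Theorems 1 and 2 then give $D_n(h)\asymp\sqrt{(\log M)/M}$, which is of larger order than $\sqrt{h^d}$. This proves Corollary 1.

The first implication of Corollary 2 follows from Theorem 1. For the second, either $h^d\le c_0(\log M)/M$ and Theorem 2 applies, or $(\log M)/M<h^d/c_0$. In both cases $(\log M)/M\le Cc_{\min}^2$, which gives the stated lower bound on $M$. ∎

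## REFERENCES

Bolthausen, E. (1982), "Exact Convergence Rates in Some Martingale Central Limit Theorems," *The Annals of Probability*, 10, 672–688.

Efron, B., and Stein, C. (1981), "The Jackknife Estimate of Variance," *The Annals of Statistics*, 9, 586–596.

Fan, Y., and Linton, O. (2003), "Some Higher-Order Theory for a Consistent Nonparametric Model Specification Test," *Journal of Statistical Planning and Inference*, 109, 125–154.

Gao, J., and Gijbels, I. (2008), "Bandwidth Selection in Nonparametric Kernel Testing," *Journal of the American Statistical Association*, 103, 1584–1594.

Haeusler, E. (1988), "On the Rate of Convergence in the Central Limit Theorem for Martingales With Discrete and Continuous Time," *The Annals of Probability*, 16, 275–299.

Hall, P., and Heyde, C. C. (1980), *Martingale Limit Theory and Its Application*, New York: Academic Press.

Härdle, W., and Mammen, E. (1993), "Comparing Nonparametric Versus Parametric Regression Fits," *The Annals of Statistics*, 21, 1926–1947.

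Heyde, C. C., and Brown, B. M. (1970), "On the Departure From Normality of a Certain Class of Martingales," *The Annals of Mathematical Statistics*, 41, 2161–2165.

Kreiss, J.-P., Neumann, M. H., and Yao, Q. (2008), "Bootstrap Tests for Simple Structures in Nonparametric Time Series Regression," *Statistics and Its Interface*, 1, 367–380.

Kyle, A. S. (1985), "Continuous Auctions and Insider Trading," *Econometrica*, 53, 1315–1335.

Li, Q. (1999), "Consistent Model Specification Tests for Time Series Econometric Models," *Journal of Econometrics*, 92, 101–147.

Li, Q., and Wang, S. (1998), "A Simple Consistent Bootstrap Test for a Parametric Regression Function," *Journal of Econometrics*, 87, 145–165.

Marton, K. (1986), "A Simple Proof of the Blowing-Up Lemma," *IEEE Transactions on Information Theory*, 32, 445–446.

Mikusheva, A., and Sølvsten, M. (2024), "Linear Regression With Weak Exogeneity," arXiv:2308.08958.

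Mourrat, J.-C. (2013), "On the Rate of Convergence in the Martingale Central Limit Theorem," *Bernoulli*, 19, 633–645.

Neumann, M. H., and Kreiss, J.-P. (1998), "Regression-Type Inference in Nonparametric Autoregression," *The Annals of Statistics*, 26, 1570–1613.

Privault, N., and Serafin, G. (2022), "Berry–Esseen Bounds for Functionals of Independent Random Variables," *Electronic Journal of Probability*, 27.

Zheng, J. X. (1996), "A Consistent Test of Functional Form via Nonparametric Estimation Techniques," *Journal of Econometrics*, 75, 263–289.
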